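# On the choice of selection in Feynman–Kac particle systems with a potential vanishing at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-particle approximations of the Feynman–Kac flow of a Gaussian random walk on $\mathbb R^d$ with fitness $1+V$. The function $V$ is bounded, positive and of order $|x|^{-a}$, with matching conditions on two derivatives. Suppose that $a<2$, or $d=1$, or $a=2$ with a tail coefficient above the Hardy constant $(d-2)^2/8$. Then the selection of Del Moral, Kouritzin and Miclo converges at rate $N^{-1/2}$ uniformly in time, for initial laws with a second moment. For the same flow and every $N$, the multinomial population escapes to infinity in time average. For $d\ge2$ and tails below the Hardy threshold, the population escapes under every McKean selection. For $a<2$ and asymptotically isotropic $V$, the first system is positive recurrent if and only if $N>1+d/a$.

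**Keywords.** Interacting particle systems, Feynman–Kac formulas, McKean interpretations, uniform convergence, diffusion Monte Carlo, Hardy constant.

**AMS Subject Classification.** Primary: 65C35, 60K35. Secondary: 60J05, 47D08.

## 1 Introduction

A Feynman–Kac flow can be simulated by many particle systems, which differ in their selection step. Del Moral, Kouritzin and Miclo [6] proposed a selection that leaves most particles in place when the fitness is close to 1. They showed that its fluctuation variance is at most that of multinomial selection. Their time-uniform estimate, however, requires strong mixing and is the same for both algorithms. Their example with a diverging variance ratio has neither selection pressure nor mutation. This leaves a basic question open: when the flow is stable, does the selection only affect constants, or can it decide whether uniform convergence holds?

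Later work has mostly treated the algorithms alike. The uniform estimates of Rousset [10] and of Cloez and Corujo [4] cover large families of selection rates, for flows that forget their initial condition uniformly. Caffarel, Del Moral and de Montella [2] treat non-compact spaces under a geometric drift condition on the mutation, and exhibit divergence for unstable linear mutations. Under such a drift condition and a lower bound on the ground state, Del Moral, Gerber and Jasra [5] recently obtained the rate $N^{-1/2}$ for all McKean selections at once. The comparisons of selections in [3, 4] concern jump intensities and asymptotic variances.

We show that the selection can be decisive in the basic bound state problem, namely a free random walk in an attractive potential that vanishes at infinity. The mutation then satisfies no geometric drift condition, forgetting is not uniform, and only selection can bring a stray population back. For regular power-law tails, we prove that the algorithm of [6] is uniformly accurate up to a sharp threshold given by Hardy's constant. Beyond this threshold no McKean selection retains the population, and multinomial selection never does. For asymptotically isotropic tails of exponent $a<2$, we also find the exact number of particles needed to retain the population. We know of no earlier results of these kinds.

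Section 2 describes the models and states the results. Uniform convergence is proved in section 3, escape in section 4, and the critical population size in section 5.

## 2 Background

### 2.1 Notation and Model

Let $E=\mathbb R^d$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $B_R=\{|x|\le R\}$. We write $\mathcal B_b(E)$ for the bounded measurable functions, with supremum norm $\|\cdot\|$. The mutation is $Pf(x)=\mathbb E f(x+\zeta)$, with $\zeta$ a standard Gaussian vector. The fitness is $g=1+V$ with $V>0$. Throughout the paper we assume the following for some $a>0$.

$(\mathcal V_a)$ *The function $w=V^{-1/a}$ is $C^2$, and for some constants $c,C>0$*
$$c\langle x\rangle\le w\le C\langle x\rangle,\qquad |\nabla w|\le C,\qquad |\nabla^2w|\le C/\langle x\rangle,\qquad \liminf_{|x|\to\infty}|\nabla w|>0 .$$

One example is $V=\kappa\langle x\rangle^{-a}$. Another, with $a=1$, is the softened Coulomb model $g=\exp\sum_k\kappa_k\langle x-z_k\rangle^{-1}$, with finitely many nuclei $z_k$ and charges $\kappa_k>0$.

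Set
$$Qf=g\,Pf,\qquad \Psi(\eta)(f)=\eta(gf)/\eta(g),\qquad \Phi(\eta)=\Psi(\eta)P .$$
The Feynman–Kac flow is $\eta_n=\Phi^n(\eta_0)$. Let $\lambda\ge1$ be the spectral radius of $Q$ on $\mathcal B_b(E)$. When $\lambda>1$, the flow converges exponentially fast to a probability measure $\pi$ (Lemma 3.1).

A *selection* is a measurable family of Markov kernels $S_\eta$, indexed by finitely supported probability measures, such that $\eta S_\eta=\Psi(\eta)$. For $\mathbf x\in E^N$ put $m(\mathbf x)=\frac1N\sum_i\delta_{x^i}$, and let $\eta^N_n=m(\xi_n)$. The particle system evolves by
$$\xi_n\xrightarrow{\text{Selection}}X_n\xrightarrow{\text{Mutation}}\xi_{n+1}.$$
Given $\xi_n$, the $X_n^i$ are independent with laws $S_{\eta_n^N}(\xi_n^i,\cdot)$. They then move independently according to $P$. Under $\mathbb P$ the $\xi_0^i$ are independent with law $\eta_0$, and under $\mathbb P_{\mathbf x}$ we have $\xi_0=\mathbf x$.

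### 2.2 Quiet and Noisy Selections

The selection of [6] is
$$S_\eta(x,dy)=\frac{\delta_x(dy)+V(y)\,\eta(dy)}{1+\eta(V)} .\tag{1}$$
It satisfies the following condition with $K=1$. We call such selections *quiet*.

$(\mathcal Q)$ *There is $K<\infty$ such that for all $\eta$ and $f$*
$$\iint\eta(dx)S_\eta(x,dy)\,(f(y)-f(x))^2\le K\iint\eta(dx)\eta(dy)\,V(y)\,(f(y)-f(x))^2 .$$

The maximal coupling of $\eta$ and $\Psi(\eta)$ is also quiet, with $K=2$. Indeed, the marginals of its moving part are at most $\eta(V)\eta$ and $V\eta$, and it suffices to center $f$ at $\eta(f)$.

We call a selection *noisy* if it keeps reshuffling the population far from the origin.

$(\mathcal N)$ *There are $\alpha,R_0>0$ such that $S_\eta(x,\cdot)\ge\alpha\eta$ whenever $\eta(B_{R_0})=0$ and $x$ is an atom of $\eta$.*

Multinomial selection, $S_\eta(x,\cdot)=\Psi(\eta)$, is noisy. So is the killing selection $\epsilon g(x)\delta_x+(1-\epsilon g(x))\Psi(\eta)$ for any fixed $\epsilon\in[0,1/\|g\|]$. Rule (1) also becomes noisy if it is applied to $cg$ with $c>1$, although this change leaves the flow unaltered.

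### 2.3 Statement of Main Results

The positive result holds under the following condition.

$(\mathcal H)$ *Either $a<2$, or $d=1$, or $a=2$ and $\liminf_{|x|\to\infty}|x|^2V(x)>(d-2)^2/8$.*

**Theorem 1.** *Assume $(\mathcal V_a)$ and $(\mathcal H)$. Then $\lambda>1$. If the selection is quiet and $\eta_0$ has a finite second moment, then for every $p\ge1$ there is $c_p<\infty$ such that, for all $N\ge1$ and $f\in\mathcal B_b(E)$,*
$$\sup_{n\ge0}\ \mathbb E\big(|\eta_n^N(f)-\eta_n(f)|^p\big)^{1/p}\le\frac{c_p}{\sqrt N}\,\|f\| .$$

Let $\mathcal A_R$ be the set of configurations with at least one particle in $B_R$. We say that the population *escapes* if, for every initial law and every $R$,
$$\lim_{n\to\infty}\frac1n\sum_{k<n}\mathbb P(\xi_k\in\mathcal A_R)=0 .$$

**Theorem 2.** *Assume $(\mathcal V_a)$ and let $N\ge1$. The population escapes in each of the following cases.*

1. *The selection is noisy.*
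2. *The selection is arbitrary, $d\ge2$ and $a>2$.*
3. *The selection is arbitrary, $d\ge3$ and $V(x)\le\frac{(d-2)^2}{8|x|^2}+O(|x|^{-3})$ at infinity.*

*If moreover $\lambda>1$, then $\sup_{\|f\|\le1}\sup_n\mathbb E|\eta_n^N(f)-\eta_n(f)|\ge1$.*

For tails $V=\kappa|x|^{-a}$, condition $(\mathcal H)$ is exactly the complement of cases 2 and 3. In those two cases, $\lambda>1$ holds as soon as $V$ is large enough on $B_1$. The constant $(d-2)^2/8$ is the classical borderline between finitely and infinitely many bound states of $-\frac12\Delta-V$ (see [9, section XIII.3] for $d=3$). We do not use this fact.

**Theorem 3.** *Assume $(\mathcal V_a)$ with $a<2$. Suppose that, at infinity, $w=\beta|x|+w_1$ with $\beta>0$ and $|\nabla w_1|+|x||\nabla^2w_1|=O(|x|^{-\epsilon_0})$ for some $\epsilon_0>0$. Use selection (1). If $N>1+d/a$, the chain $(\xi_n)$ is positive Harris recurrent. If $N\le1+d/a$, the population escapes.*

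In the softened Coulomb model on $\mathbb R^3$, five particles are therefore necessary and sufficient for algorithm (1) to have a stationary regime. With multinomial selection, no number of particles is sufficient.

## 3 Uniform convergence

We begin with some formulas that hold for every selection. Write $\mathbf S$ and $\mathbf M=P^{\otimes N}$ for the selection and mutation operators on functions of configurations, so that $(\xi_n)$ has transition $\mathbf S\mathbf M$. For $\theta>0$ and $\eta=m(\mathbf x)$, define
$$\Gamma_\theta(x,y)=(V(x)-V(y))\,(w(y)^\theta-w(x)^\theta)\ge0,$$
$$L_\theta(\mathbf x)=\eta(w^\theta),\qquad D_\theta(\mathbf x)=\eta^{\otimes2}(\Gamma_\theta).$$
We have $\eta/\|g\|\le\Psi(\eta)\le\|g\|\eta$ and
$$\Psi(\eta)(f)=\eta(f)-\frac1{2\eta(g)}\iint(V(x)-V(y))(f(y)-f(x))\,\eta(dx)\eta(dy).\tag{2}$$
Thus $\Psi(\eta)(f)\le\eta(f)$ when $f$ is a nondecreasing function of $w$. This use of Chebyshev's covariance inequality also appears in [2, 5]. If $k$ vanishes on the diagonal of $E^2$, conditional independence gives
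$$\mathbf S\big[m(\cdot)^{\otimes2}(k)\big](\mathbf x)=\Psi(\eta)^{\otimes2}(k)-\frac1N\int\eta(dx)\,S_\eta(x,\cdot)^{\otimes2}(k).\tag{3}$$
In particular,
$$\mathbf SL_\theta\le L_\theta-\frac{D_\theta}{2\|g\|},\qquad \mathbf SD_\theta\le\|g\|^2D_\theta .\tag{4}$$

By Taylor's formula and $\langle x+z\rangle\le2\langle x\rangle\langle z\rangle$, a bound $|\nabla^2f|\le C\langle x\rangle^j$ with $j\in\mathbb R$ implies $|Pf-f|\le C'\langle x\rangle^j$. For instance,
$$|Pw^\theta-w^\theta|\le Cw^{\theta-2}.\tag{5}$$

All functionals below have polynomial growth, so they are integrable under $\mathbb P_{\mathbf x}$. In this section, $c$ and $C$ denote positive constants that do not depend on $N$, on time or on the configuration.

### 3.1 The Limiting Flow

**Lemma 3.1.** *Suppose that $\lambda>1$, and put $\overline Q=Q/\lambda$. There exist a bounded continuous $h>0$, a probability measure $\pi$ with $\pi(h)=1$, and $\vartheta<1$, such that $\overline Qh=h$ and*
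$$\|\overline Q^nf-\pi(f)h\|\le C\vartheta^n\|f\|.$$
*Consequently, for every probability measure $\mu$,*
$$\mu(\overline Q^n1)\ge\frac{\mu(h)}{\|h\|},\qquad|\Phi^n(\mu)(f)-\pi(f)|\le\frac{C\vartheta^n\|f\|}{\mu(h)} .\tag{6}$$

**Proof:** The operator $VP$ maps the unit ball to an equicontinuous family dominated by $V$, so it is compact. Since $Q=P+VP$ and $\|P\|=1$, the spectrum of $Q$ outside the closed unit disc consists of poles of the resolvent. By positivity, $\lambda$ is such a pole. Its leading Laurent coefficient $\Pi$ is a nonzero positive operator with $Q\Pi=\lambda\Pi$. The function $h=\Pi1$ is nonzero and equals $\overline Qh$, so it is continuous and strictly positive.

The Markov kernel $P^hf=\overline Q(hf)/h$ has a continuous positive density, and $P^h(1/h)=(g/\lambda)(1/h)$. As $g/\lambda\to1/\lambda<1$ at infinity, $1/h$ satisfies a geometric drift condition towards a ball. Harris' theorem [8, Theorem 16.0.1] then gives an invariant law $\pi^h$ with $\pi^h(1/h)<\infty$ and
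$$|(P^h)^n(f/h)-\pi^h(f/h)|\le C\vartheta^n\|f\|/h .$$
Multiply by $h$, take $\pi$ proportional to $\pi^h/h$, and rescale $h$. For (6), use $1\ge h/\|h\|$ and
$$\Phi^n(\mu)(f)-\pi(f)=\mu\overline Q^n(f-\pi(f))\big/\mu(\overline Q^n1).\qquad\blacksquare$$

**Lemma 3.2.** *Under $(\mathcal H)$ there are $c_0>0$ and a nonzero Lipschitz function $\varphi:E\to[0,1]$ such that $\varphi_s=\varphi(\cdot/s)$ satisfies*
$$Q\varphi_s\ge(1+c_0s^{-2})\,\varphi_s$$
*for all large $s$. In particular, $\lambda>1$.*

**Proof:** Let $d\ge2$ and $\nu=(d-2)/2$. For $r=|x|$ and smooth $\phi$,
$$\Delta\big(r^{-\nu}\phi(\log r)\big)=r^{-\nu-2}\,(\phi''-\nu^2\phi)(\log r).\tag{7}$$
Choose $\omega>0$ such that $V\ge\kappa r^{-2}$ at infinity, where $2\kappa=\nu^2+\omega^2$. Then $u=r^{-\nu}\sin(\omega\log r)$ solves $\frac12\Delta u+\kappa r^{-2}u=0$.

For small $\epsilon>0$, let $\Omega$ be the component of $\{u+\epsilon>0\}$ containing $\{1\le r\le e^{\pi/\omega}\}$. It is a bounded annulus away from $0$, and $u+\epsilon$ changes sign across its boundary. A cutoff produces $\psi\in C_c^\infty$ that equals $u+\epsilon$ near $\overline\Omega$ and is nonpositive off $\Omega$.

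Let $\varphi=\psi_+$, which we may afterwards divide by 2. For $y=x/s\in\Omega$ and large $s$,
$$Q\varphi_s(x)\ge(1+\kappa|x|^{-2})\,P[\psi(\cdot/s)](x)=\psi(y)+\frac{\kappa\epsilon}{s^2|y|^2}+O(s^{-4}).$$
This proves the claim on $s\Omega$. Elsewhere $\varphi_s=0$.

For $d=1$ take $\varphi=e^{-|x|}$, so that $\varphi_s''=s^{-2}\varphi_s-2s^{-1}\delta_0$. Let $P_t$ be the Brownian semigroup. For $t\le1$ and $s\ge2$, Jensen's inequality gives $P_t\varphi_s\ge\varphi_s/2$. From $P\varphi_s=\varphi_s+\frac12\int_0^1P_t\varphi_s''\,dt$ we obtain
$$Q\varphi_s\ge\Big(1+\frac1{4s^2}\Big)\varphi_s+\frac12V\varphi_s-\frac1se^{-x^2/2}.$$
Since $V\varphi_s\ge ce^{-x^2/2}$, the last two terms have a nonnegative sum for large $s$. ∎

### 3.2 Return Times

The main step is the following estimate, which is uniform in $N$.

**Proposition 3.3.** *Assume $(\mathcal H)$ and $(\mathcal Q)$. There are $\ell,C,N_0$ such that, for $N\ge N_0$ and all $\mathbf x$, the entrance time $\sigma=\inf\{n\ge0:L_8(\xi_n)\le\ell\}$ satisfies*
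$$\mathbb E_{\mathbf x}(\sigma^2)\le C\,L_8(\mathbf x)^{1/2}.$$

**Proof for $a<2$:** Selection can only act on a population that has spread out, so we use a Lyapunov function that rewards spread.

Put $u=w^4$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-\frac12,\frac12]$ and to 0 off $[-1,1]$. For $A>0$ and $\epsilon\le\frac12$, to be chosen, and with $s=u(x)$, $t=u(y)$, define
$$b(x,y)=(s-t)^2\,\chi\Big(\frac{s-t}{\epsilon(s+t)}\Big),\qquad G(x,y)=s^2+t^2-A\,b(x,y),$$
and $F(\mathbf x)=m(\mathbf x)^{\otimes2}(G)$.

*Choice of constants.* Write $r=w(x)\vee w(y)$, and call a pair *close* if $|s-t|\le\epsilon(s+t)/4$. When $r$ is large, the cutoff of a close pair remains equal to 1 after displacements of size at most $\sqrt r$. Hence, for close pairs as $r\to\infty$,
$$P^{\otimes2}b(x,y)=\operatorname{Var}u(x+\zeta)+\operatorname{Var}u(y+\zeta)+(Pu(x)-Pu(y))^2+o(1).$$
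We have $|\nabla u|\ge cw^3$ at infinity and $|\nabla^2u|\le Cw^2$. So the two variances add up to at least $2c_1r^6$, and the square is at least $(s-t)^2-C_1\epsilon r^6$. Here $c_1$ and $C_1$ do not depend on $\epsilon$.

Let $C_0$ be the constant in (5) for $\theta=8$, and fix $A=(2C_0+1)/c_1$. Direct differentiation gives $|\partial_sb|\le C\epsilon s$, and clearly $b\le\epsilon^2(s+t)^2$. Fix $\epsilon$ so small that
$$C_1\epsilon\le c_1/2,\qquad A|\partial_sb|\le s,\qquad Ab\le(s^2+t^2)/2 .$$
Then $L_8\le F\le2L_8$, and $G-s^2/2$ is nondecreasing in $s$.

*Mutation.* For close pairs with $r$ large, the preceding estimates give $P^{\otimes2}G-G\le-r^6$. For the other pairs, $|P^{\otimes2}G-G|\le Cr^6$ while $\Gamma_8\ge cr^{8-a}$. Since $a<2$, for all $x,y$ we have
$$P^{\otimes2}G-G\le-r^6+\frac{\Gamma_8}{16\|g\|^3}+C .$$
The $N$ diagonal terms of $F$ contribute at most $2C_0L_6/N$ to $\mathbf MF-F$. For large $N$, therefore,
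$$\mathbf MF\le F-\frac12L_6+\frac{D_8}{16\|g\|^3}+C.\tag{8}$$

*Selection.* Let $\eta=m(\mathbf x)$. Applying (2) in each variable of the symmetric function $G$ gives $\Psi(\eta)^{\otimes2}(G)\le F-D_8/(4\|g\|)$. For $s\le t$, the inequality $1-(s/t)^{a/4}\ge\frac a4(1-s/t)$ yields
$$(V(x)+V(y))\,(s-t)^2\le\tfrac8a\,\Gamma_8(x,y).$$
Since $b\le(s-t)^2$, condition $(\mathcal Q)$ now gives
$$\int\eta(dx)\,S_\eta(x,\cdot)^{\otimes2}(b)\le2\iint\eta(dx)S_\eta(x,dy)\,(u(y)-u(x))^2\le\frac{8K}aD_8 .$$
By (3), $\mathbf SF\le F-D_8/(8\|g\|)$ for large $N$. Combining this with (4), (8) and $\mathbf SL_6\ge L_6/\|g\|$, we obtain
$$\mathbf S\mathbf MF\le F-c\,(L_6+D_8)+C .$$

*Conclusion.* Put $\rho=L_8^{1/8}$. If $\eta(w\ge\rho/2)\ge\frac12$, then $L_6\ge c\rho^6$. Otherwise, integrating $\Gamma_8$ over $\{w(x)<\rho/2,\ w(y)>3\rho/4\}$ gives $D_8\ge c\rho^{8-a}\ge c'\rho^6$. Hence $\mathbf S\mathbf MF\le F-cF^{3/4}$ on $\{L_8>\ell\}$, for $\ell$ large.

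On that set, concavity gives
$$\mathbf S\mathbf M(F^{1/4})\le F^{1/4}-c/4,\qquad \mathbf S\mathbf M(F^{1/2})\le F^{1/2}-cF^{1/4}/2 .$$
The first inequality implies $\mathbb E_{\mathbf x}\sigma\le CF(\mathbf x)^{1/4}$. The second then implies
$$\mathbb E_{\mathbf x}\sigma^2\le2\,\mathbb E_{\mathbf x}\sum_{n<\sigma}\mathbb E_{\xi_n}\sigma\le CF(\mathbf x)^{1/2}.\qquad\blacksquare$$

**Proof for $a\ge2$:** We show that the normalizing constant grows by a fixed factor in an arbitrarily small fraction of the diffusive time. For $d\ge2$ this is a particle counterpart of the instantaneous blow-up of Baras and Goldstein [1].

Let $L_8(\mathbf x)=\rho^8$. For $\delta>0$ set
$$Z_n=\prod_{k<n}\eta_k^N(g),\qquad T=2\lfloor\delta\rho^2\rfloor,\qquad\tau=T\wedge\inf\{n:Z_n\ge16\}.$$
Given the past up to time $n$, the variable $Z_{n+1}\eta^N_{n+1}(f)$ has mean $Z_n\eta_n^N(Qf)$. As $a\ge2$, (5) gives $Qw^8\le w^8+Cw^6$. So $y_n=\mathbb E_{\mathbf x}[Z_{n\wedge\tau}L_8(\xi_{n\wedge\tau})]$ satisfies $y_{n+1}\le y_n+2Cy_n^{3/4}$. We can therefore fix $\delta$, independently of $N$ and $\mathbf x$, so that $y_T\le2\rho^8$.

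We claim that
$$\mathbb P_{\mathbf x}(Z_\tau<16)\le C/N\qquad\text{for }\rho\text{ large.}\tag{9}$$
Take $s=\epsilon\rho$ in Lemma 3.2, with $\epsilon\le1$, and define
$$f_n=(1+c_0s^{-2})^{T-n}\varphi_s\quad(T/2\le n\le T),\qquad f_n=P^{T/2-n}f_{T/2}\quad(n<T/2).$$
Then $Qf_{n+1}\ge f_n$ and $f_T\le1$. With $H=e^{c_0\delta/\epsilon^2}$, we also have $\|f_n\|\le H$ and $\operatorname{Lip}(f_n)\le CH/s$.

At least half of the particles start in $\{w\le2\rho\}$, and there $P^{T/2}\varphi_s\ge c(\delta)\epsilon^d$. For large $\rho$ this gives
$$m(\mathbf x)(f_0)\ge\tfrac12c(\delta)\,\epsilon^d\,e^{c_0\delta/(2\epsilon^2)}.$$
Fix $\epsilon$ so that the right side is at least 17. Then $Z_\tau\eta_\tau^N(f_\tau)\ge17+M_\tau$, where
$$M_n=\sum_{k<n}Z_{k+1}\,\big[\eta^N_{k+1}-\Phi(\eta_k^N)\big](f_{k+1})$$
is a martingale.

By the Gaussian Poincaré inequality and $(\mathcal Q)$,
$$\operatorname{Var}\big(\eta^N_{k+1}(f)\mid\xi_k\big)\le\frac1N\Big[\operatorname{Lip}(f)^2+4K\|f\|^2\eta_k^N(V)\Big].$$
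Moreover $\sum_{k<\tau}\eta_k^N(V)\le Z_\tau\le16\|g\|$ and $T/s^2\le2\delta/\epsilon^2$. Hence $\mathbb E_{\mathbf x}M_\tau^2\le C/N$. On $\{Z_\tau<16\}$ we have $\tau=T$, so $M_\tau\le-1$. This proves (9).

For $N\ge N_0$ and $\rho^8>\ell$, with $N_0$ and $\ell$ large, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathbf x}L_8(\xi_\tau)^{1/2}\le\big(y_T\,\mathbb E_{\mathbf x}Z_\tau^{-1}\big)^{1/2}\le\tfrac12L_8(\mathbf x)^{1/2}.$$
Repeat the construction from $\xi_\tau$, until a round ends in $\{L_8\le\ell\}$. Each round lasts at most $2\delta L_8^{1/4}$ steps, with $L_8$ evaluated at its start. The duration of round $j\ge0$ thus has $\mathbb L_2$-norm at most $2\delta\,2^{-j/2}\rho^2$. Summing over $j$ completes the proof. ∎

### 3.3 Proof of Theorem 1

We use the telescoping decomposition of [6, section 3.2] and, as in [5], localize a fixed fraction of the particles. With the convention $\Phi(\eta^N_{-1})=\eta_0$, for $-1\le j<n$,
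$$\eta_n^N-\Phi^{n-j}(\eta_j^N)=\sum_{q=j+1}^n\Big[\Phi^{n-q}(\eta_q^N)-\Phi^{n-q}\big(\Phi(\eta^N_{q-1})\big)\Big].\tag{10}$$
Each term is handled by the identity
$$\Phi^k(\mu)(f)-\Phi^k(\mu')(f)=\frac{(\mu-\mu')\big(\overline Q^k[f-\Phi^k(\mu')(f)]\big)}{\mu(\overline Q^k1)} .\tag{11}$$
Since $Q^k1\ge1$, Hoeffding's inequality applied to each term gives, for fixed $k$ and $\epsilon$ and uniformly in $\mathbf x$,
$$\mathbb P_{\mathbf x}\big(|\eta_k^N(h)-\Phi^k(m(\mathbf x))(h)|>\epsilon\big)\le Ce^{-cN}.\tag{12}$$
The same bound holds under $\mathbb P$ for $\eta_k^N(h)-\eta_k(h)$.

*Localization over exponential times.* Let $\mathcal C=\{L_8\le\ell\}$. Choose $\delta\in(0,\frac12]$, independent of $N$, such that $m(\mathbf x)(h)\ge\delta$ on $\mathcal C$ and $\eta_n(h)\ge2\delta$ for all $n$. By (6), there is $k_0$ such that $\Phi^k(\mu)(h)\ge\frac34$ whenever $k\ge k_0$ and $\mu(h)\ge\delta$.

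Cut time into blocks with lengths in $[k_0,2k_0)$ and apply (12) to each block. This gives
$$\mathbb P_{\mathbf x}(\eta_k^N(h)<\delta)\le Cke^{-cN}\qquad\text{if }k\ge k_0\text{ and }m(\mathbf x)(h)\ge\delta .\tag{13}$$
Together with the version of (12) under $\mathbb P$, it also gives
$$\mathbb P(\eta_n^N(h)<\delta)\le C(n+1)e^{-cN}\qquad\text{for all }n.\tag{14}$$

*Localization for all times.* We may assume $N\ge N_0$. By Proposition 3.3, $\mathbb E\sigma\le C\,\mathbb E\max_iw(\xi_0^i)^2\le CN$. By the same proposition, (4) and (5), the return time to $\mathcal C$ has a bounded second moment, uniformly over starting points in $\mathcal C$.

Decompose according to the last visit to $\mathcal C$. For $n>t+k_0$,
$$\mathbb P\big(\text{no visit to }\mathcal C\text{ during }[n-k_0-t,\,n-k_0]\big)\le\frac{CN}t+\sum_{j>t}\frac C{j^2}\le\frac{C'N}t .$$
If there is a visit, apply (13) from the first one. Take $t=\lceil e^{cN/2}\rceil$, and use (14) for $n\le t+k_0$. We conclude that
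$$\sup_n\mathbb P(\eta_n^N(h)<\delta)\le Ce^{-c'N}.\tag{15}$$

*The error estimate.* Let $\|f\|\le1$, and take $j=\max(n-N,-1)$ in (10). By (15), outside an event of probability at most $C(N+1)e^{-c'N}$, we have $\eta_q^N(h)\ge\delta$ for all $j\vee0\le q\le n$.

On $\{\eta^N_{q-1}(h)\ge\delta\}$ we have $\Phi(\eta^N_{q-1})(h)\ge\delta/\|g\|$. By Lemma 3.1, the test function in (11) for the $q$-th term then has norm at most $C\vartheta^{n-q}$, and it is determined by $\xi_{q-1}$. For $q=0$ it is deterministic and obeys the same bound. On $\{\eta_q^N(h)\ge\delta\}$ the denominator in (11) is at least $\delta/\|h\|$.

The conditional Marcinkiewicz–Zygmund inequality thus bounds the $\mathbb L_p$-norm of the sum, on the good event, by $C_pN^{-1/2}\sum_k\vartheta^k$. If $j\ge0$, the remaining difference $\Phi^N(\eta_j^N)(f)-\Phi^N(\eta_j)(f)$ is at most $C\vartheta^N$ in absolute value, by (6). On the exceptional event the error is at most 2. ∎

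**Remark:** Estimate (14) uses only $\lambda>1$. Hence every selection is accurate up to times exponential in $N$. This is why the separation between Theorems 1 and 2 cannot be seen in fluctuation variances. It concerns the return of the population after a rare excursion, and so the existence of a stationary regime.

## 4 Escape of the population

From now on $N$ is fixed, and constants may depend on it. For $\mathcal A\subset E^N$ let $\tau_{\mathcal A}=\inf\{n\ge1:\xi_n\in\mathcal A\}$.

**Lemma 4.1.** *If $\inf_{\mathbf x\in\mathcal A}\mathbb E_{\mathbf x}(\tau_{\mathcal A}\wedge t)\to\infty$ as $t\to\infty$, then $\frac1n\sum_{k<n}\mathbb P(\xi_k\in\mathcal A)\to0$ for every initial law.*

**Proof:** Consider the excursions from $\mathcal A$ that start before time $n$, and truncate their lengths at $t$. These lengths add up to at most $n+t$. Take expectations, divide by $n$, and let $n$ and then $t$ tend to infinity. ∎

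We apply this lemma to $\mathcal A_R$ with $R$ large, and write $\tau=\tau_{\mathcal A_R}$. For any $R'$, a single mutation places all particles outside $B_{R'}$ with probability bounded below, whatever their positions. So it suffices to find $R'>R$ such that
$$\inf_{\mathbf x\notin\mathcal A_{R'}}\mathbb E_{\mathbf x}(\tau\wedge t)\longrightarrow\infty\qquad(t\to\infty).\tag{16}$$
The last assertion of Theorem 2 then follows by taking $f=1_{B_R}$ with $R\to\infty$, since $(\eta_n)$ is tight when $\lambda>1$.

### 4.1 Noisy Selections

We construct a submartingale in the manner of Lamperti [7]. Put $\theta=4/3$, $q=2+\min(a,1)$ and $s=\langle x\rangle+\langle y\rangle$, and define
$$f(x)=\langle x\rangle^\theta,\qquad k(x,y)=|x-y|^q\,s^{\theta-q}.$$
For every $\epsilon>0$ we have
$$
\begin{aligned}
&Pf\ge f+c\langle x\rangle^{\theta-2},&\qquad&|V(x)-V(y)|\,|f(x)-f(y)|\le C(k+s^{\theta-q}),\\
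&P^{\otimes2}k\le(1+\epsilon)k+C_\epsilon s^{\theta-q},&&f(y)\le8k(x,y)+3^\theta f(x).
\end{aligned}\tag{17}
$$
These four bounds are checked as follows.

- The first holds because $\nabla^2f\ge\theta(\theta-1)\langle x\rangle^{\theta-2}\,\mathrm{Id}$.
- In the second, the left side is at most $Cs^\theta\le C'k$ if $|x-y|\ge s/4$. Otherwise it is at most $C|x-y|^2s^{\theta-2-a}$, by the mean value theorem.
- The third follows from $|\nabla^2k|\le C|x-y|^{q-2}s^{\theta-q}$, Taylor's formula and Young's inequality.
- For the fourth, note that $\langle y\rangle\ge3\langle x\rangle$ implies $|x-y|\ge s/2$.

Define $I(\mathbf x)=m(\mathbf x)(f)$ and $\Sigma(\mathbf x)=m(\mathbf x)^{\otimes2}(k)$. Let $\mathbf x\notin\mathcal A_R$ with $R\ge R_0$, and put $\eta=m(\mathbf x)$. By (3) and $(\mathcal N)$,
$$\mathbf S\Sigma\le\Big(\sup_{|x|>R}g^2-\frac{\alpha^2}N\Big)\Sigma .$$
For small $\epsilon$ and large $R$, (2) and (17) now give
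$$\mathbf S\mathbf M\Sigma\le\Big(1-\frac{\alpha^2}{2N}\Big)\Sigma+C\eta(\langle\cdot\rangle^{\theta-q}),$$
$$\mathbf S\mathbf MI\ge I-C\Sigma+c\,\eta(\langle\cdot\rangle^{\theta-2})-C\eta(\langle\cdot\rangle^{\theta-q}),$$
with constants independent of $R$.

Set $J=I-A\Sigma$ with $A\ge\max(8N,\,2NC/\alpha^2)$. Since $q>2$, we have $\mathbf S\mathbf MJ\ge J$ off $\mathcal A_R$ for all large $R$. On $\mathcal A_R$, the last bound of (17) gives $J\le C_R$.

Suppose that all particles start within distance 1 of a point of norm $\rho\ge R'$. For $R'$ large, $J(\mathbf x)\ge\rho^\theta/2\ge2C_R$. From (4) and (5) we get $(\mathbb E_{\mathbf x}L_4(\xi_t))^{1/2}\le C(\rho^2+t)$, and we also have $J\le CL_4^{1/3}$. Optional stopping and Hölder's inequality yield
$$\tfrac14\rho^{4/3}\le\mathbb E_{\mathbf x}\big[J(\xi_t);\tau>t\big]\le C(\rho^2+t)^{2/3}\,\mathbb P_{\mathbf x}(\tau>t)^{2/3}.$$
Hence $\mathbb P_{\mathbf x}(\tau>t)\ge c/(1+t)$ uniformly in $\rho\ge R'$, and this lower bound is not summable.

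Finally, start from any $\mathbf x\notin\mathcal A_{R'}$. With probability at least $(\alpha/N)^N\mathbb P(|\zeta|\le1)^N$, all particles select $x^1$ and then move by at most 1. This proves (16) in case 1 of Theorem 2. ∎

### 4.2 Tails Below the Hardy Threshold

Here we only use that $\mathbb E(\eta^N_{n+1}(f)\mid\xi_n)\le\eta_n^N(Qf)$ for $f\ge0$.

*Case 2.* Start with all particles outside $B_\rho$, and let $T=\lceil A\rho^2\rceil$. Call the run a success if no particle enters $B_{\epsilon\rho}$ up to time $T$, and none lies in $B_{2\rho}$ at time $T$.

Let $u_n(x)$ be the probability that a free walk, at $x$ at time $n$, visits $B_{\epsilon\rho}$ during $[n,T]$ or ends in $B_{2\rho}$. Put $v=\sup_{|x|>\epsilon\rho}V$. Then $(1+v)^{-n}\eta_n^N(u_n)$ is a supermartingale until some particle enters $B_{\epsilon\rho}$. The probability of failure is therefore at most
$$N(1+v)^T\sup_{|x|>\rho}u_0(x)\le N(1+v)^T\big(CA^{-d/2}+p(\epsilon,A)\big).$$
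Here $p(\epsilon,A)$ is the probability that a Brownian motion started at distance 1 from the origin hits $B_\epsilon$ before time $2A$.

Since $d\ge2$, $p(\epsilon,A)\to0$ as $\epsilon\to0$. Since $a>2$, $(1+v)^T\to1$ as $\rho\to\infty$. Choose $A$, then $\epsilon$, then $R'>R/\epsilon$, so that success has probability at least $\frac12$ for all $\rho\ge R'$. Iterating with $\rho=2^jR'$ gives, for $\mathbf x\notin\mathcal A_{R'}$,
$$\mathbb P_{\mathbf x}(\tau>A4^jR'^2)\ge2^{-j-1}.$$
This implies (16).

*Case 3.* Let $u>0$ be smooth and equal to $r^{-\nu}(\log r)^{1/2}$ for $r=|x|\ge3$, where $\nu=(d-2)/2>0$. By (7) and Taylor's formula,
$$Qu\le u\,\Big(1-\frac1{8r^2\log^2r}+O(r^{-3})\Big)\le u$$
outside $B_R$, for $R$ large. Thus $\eta^N_{n\wedge\tau}(u)$ is a supermartingale when $\xi_0\notin\mathcal A_R$. For $\mathbf x\notin\mathcal A_{R'}$,
$$\mathbb P_{\mathbf x}(\tau<\infty)\le N\sup_{|x|>R'}u\Big/\inf_{B_R}u .$$
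This is at most $\frac12$ for large $R'$, which gives (16). Theorem 2 is proved. ∎

## 5 The critical population size

We now use selection (1) under the assumptions of Theorem 3, and set
$$\mu=d-a(N-1).$$
Heuristically, a distant population moves like a single diffusion with invariant density $V^{N-1}$, which is integrable exactly when $\mu<0$. The same power of the fitness is known for the Moran model with rare mutations [11]. The proof uses test functions that are exactly invariant under selection.

### 5.1 Fixation Probabilities

Iterate (1) without mutation, starting from particles with $V$-values $v=(v_1,\dots,v_N)$. Eventually all particles descend from one ancestor. Let $p_i(v)$ be the probability that this ancestor is $i$.

**Lemma 5.1.**

*(a) Each partial derivative of $p_i$ in the variables $\log v_j$, of any order, is bounded in absolute value by a constant times $p_i$.*

*(b) When all $v_j$ equal $v_0$, we have $p_i=1/N$ and*
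$$\frac{\partial p_i}{\partial\log v_i}=\frac{N-1}N\cdot\frac{1+v_0}{2+v_0}.$$

*(c) For all $v$, $\ p_i\le N^4(v_i/\max_jv_j)^{1/N}$.*

**Proof:** (a) The ancestor labels form a finite absorbing chain. Its transition probabilities are ratios of polynomials in $v$ with nonnegative coefficients. Eliminating a transient state $z_0$ replaces a transition probability $\mathsf p(z,z')$ by
$$\mathsf p(z,z')+\mathsf p(z,z_0)\,\mathsf p(z_0,z')\Big/\sum_{z''\ne z_0}\mathsf p(z_0,z''),$$
which involves no subtraction. So $p_i$ is also such a ratio. The claimed bound holds for polynomials with nonnegative coefficients, and it passes to their ratios.

(b) Take $v_i=(1+\epsilon)v_0$, and let $Y_n$ be the fraction of descendants of $i$. Summing the conditional drifts of $Y_n$ gives
$$p_i=\frac1N+\epsilon v_0\,\mathbb E\sum_{n\ge0}\frac{Y_n(1-Y_n)}{1+v_0+\epsilon v_0Y_n}.$$
The expectation is continuous in $\epsilon$. At $\epsilon=0$, formula (3) shows that each step multiplies $\mathbb E\,Y_n(1-Y_n)$ by $1-(1-(1+v_0)^{-2})/N$. The initial value is $(N-1)/N^2$, and summing the geometric series gives the result.

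(c) Let $\varrho=(v_i/\max_jv_j)^{1/N}$, which we may assume is less than 1. Split the labels at a multiplicative gap into low labels, including $i$, and high labels, so that each low value is at most $\varrho$ times each high value.

While a high label is present, a replaced particle picks a low parent with probability at most $N\varrho$. If this never happens before every particle has been replaced once, the low labels die out. Completing these replacements takes on average at most $N^2$ steps in which some replacement occurs, and each such step has at most $N$ replacements. A union bound gives (c). ∎

Define
$$F_\theta(\mathbf x)=\sum_ip_i\big(V(x^1),\dots,V(x^N)\big)\,w(x^i)^\theta .$$
The Markov property gives $\mathbf SF_\theta=F_\theta$.

Write $r=\max_iw(x^i)$ and $r_*=\min_iw(x^i)$. Fix $\gamma>0$ with $\gamma<\epsilon_0$ and $3\gamma<\gamma_0:=\min(a/N,\,2-a)$. Call a configuration *tight* if $r\le(1+r^{-\gamma})r_*$.

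**Lemma 5.2.** *Let $0<\theta\le2$ and let $r\to\infty$. On tight configurations,*
$$\mathbf MF_\theta-F_\theta=\tfrac12\beta^2\theta\,(\theta-2+\mu)\,r^{\theta-2}+O(r^{\theta-2-\gamma}).\tag{18}$$
*On the other configurations, uniformly,*
$$|\mathbf MF_\theta-F_\theta|+1=o(D_{2-\gamma}).\tag{19}$$

**Proof:** View $F_\theta$ as a function of the variables $y_j=\log w(x^j)$, and write $\partial_j$ for $\partial/\partial y_j$. By Lemma 5.1(a), its derivatives up to order 3 are $O(F_\theta)$. As a function of $\mathbf x$, its Hessian is therefore $O(F_\theta/r_*^2)$. A displacement $\mathbf z$ changes this bound by a factor that is at most polynomial in $|\mathbf z|$. Hence
$$|\mathbf MF_\theta-F_\theta|\le CF_\theta/r_*^2 .$$

By Lemma 5.1(c), $F_\theta\le Cr^2(r_*/r)^{a/N}$. If the configuration is not tight, its extreme pair gives $D_{2-\gamma}\ge c\,r_*^{-a}r^{2-3\gamma}$. The left side of (19), divided by $D_{2-\gamma}$, is then at most
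$$C(r_*/r)^{a/N}\,r_*^{a-2}\,r^{3\gamma}+Cr^{a-2+3\gamma}\le Cr^{3\gamma-\gamma_0}\longrightarrow0 .$$

Now let the configuration be tight. Compare the derivatives of $F_\theta$ with their values at $y_1=\dots=y_N=\log r$. Using $\sum_ip_i=1$, $\log v_j=-ay_j$ and Lemma 5.1(b) with $v_0=r^{-a}$, we find
$$\partial_jF_\theta=\frac\theta N\,r^\theta+O(r^{\theta-\gamma}),\qquad\partial_j^2F_\theta=\frac{\theta\,(\theta-a(N-1))}N\,r^\theta+O(r^{\theta-\gamma}).$$

The gradient and Hessian of $\log w$ differ from those of $\log|x|$ by $O(|x|^{-1-\gamma})$ and $O(|x|^{-2-\gamma})$ respectively. It follows that the spatial Hessian of $F_\theta$ varies by $O(r^{\theta-2-\gamma})$ under displacements of size at most $\sqrt r$. Larger Gaussian displacements contribute less than any power of $1/r$. Therefore
$$\mathbf MF_\theta-F_\theta=\frac12\sum_j\frac{\partial_j^2F_\theta+(d-2)\,\partial_jF_\theta}{|x^j|^2}+O(r^{\theta-2-\gamma}).$$
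Since $|x^j|^{-2}=\beta^2r^{-2}(1+O(r^{-\gamma}))$, this is (18). ∎

### 5.2 Proof of Theorem 3

Let $\mathcal K=\{r\le R\}$ with $R$ large, and let $\tau=\tau_{\mathcal K}$. The set $\mathcal K$ is compact and is preserved by selection. Hence, uniformly over starting points in $\mathcal K$, the law of $\xi_1$ dominates a positive multiple of Lebesgue measure on any given bounded set. We also have $1_{\mathcal K}\le C\,\mathbf M1_{\mathcal K}$. By (5), $|\mathbf ML_{2-\gamma}-L_{2-\gamma}|\le Cr_*^{-\gamma}$.

*The case $\mu<0$.* Put $H=F_2+L_{2-\gamma}$. For $R$ large, Lemma 5.2 gives
$$\mathbf MH\le H-c+\frac{D_{2-\gamma}}{2\|g\|^3}+C1_{\mathcal K}.$$
Apply $\mathbf S$, and use (4) and $\mathbf SF_2=F_2$. The terms in $D_{2-\gamma}$ cancel, which leaves
$$\mathbf S\mathbf MH(\mathbf x)\le H(\mathbf x)-c+C\,\mathbb P_{\mathbf x}(\xi_1\in\mathcal K).$$
Summing up to time $\tau$ gives $c\,\mathbb E_{\mathbf x}\tau\le H(\mathbf x)+C$. So $\mathcal K$ is a small set that is reached almost surely from every point and has bounded mean return time. This implies positive Harris recurrence [8, chapters 10–11].

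*The case $\mu\ge0$.* Put
$$J=F_2-F_{2-\gamma/2}-L_{2-\gamma}.$$
On tight configurations with $r$ large, (18) shows that $\mathbf MJ\ge J$. Indeed, the leading term of $\mathbf MJ-J$ is $\beta^2\mu$ if $\mu>0$, and a positive multiple of $r^{-\gamma/2}$ if $\mu=0$. Together with (19), this gives
$$\mathbf MJ\ge J-\frac{D_{2-\gamma}}{2\|g\|^3}-C1_{\mathcal K}.$$
As before, we deduce that $\mathbf S\mathbf MJ(\mathbf x)\ge J(\mathbf x)-C\,\mathbb P_{\mathbf x}(\xi_1\in\mathcal K)$.

The function $J$ is bounded on $\mathcal K$, and $J\le NL_2$. Hence, for all $t$,
$$N\,\mathbb E_{\mathbf x}\big[L_2(\xi_t);\tau>t\big]\ge J(\mathbf x)-C .\tag{20}$$
Since $J$ is continuous and tends to infinity along the diagonal, the right side is at least 1 on some nonempty bounded open set $O$ disjoint from $\mathcal K$.

We claim that $\mathbb E_{\mathbf x}\tau=\infty$ for $\mathbf x\in O$. Let $\chi_1$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put $\phi_A=w^2\chi_1(w/A)$, so that $|\nabla^2\phi_A|\le C1_{\{w\ge A\}}$. By Taylor's formula, $P\phi_A\le\phi_A+e_A$, where the functions $e_A\ge0$ are uniformly bounded and tend pointwise to 0 as $A\to\infty$.

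By (2), selection does not increase the mean of $\phi_A$. Since $w^2\le4A^2+\phi_A$, we obtain
$$\mathbb E_{\mathbf x}\big[L_2(\xi_t);\tau>t\big]\le4A^2\,\mathbb P_{\mathbf x}(\tau>t)+m(\mathbf x)(\phi_A)+\|g\|\,\mathbb E_{\mathbf x}\sum_{n<\tau}\eta_n^N(e_A).$$
If $\mathbb E_{\mathbf x}\tau$ were finite, we could let $t\to\infty$ and then $A\to\infty$. By dominated convergence the right side would tend to 0, contradicting (20). This proves the claim.

It follows that
$$\inf_{\mathbf x\in\mathcal K}\mathbb E_{\mathbf x}(\tau\wedge t)\ge c\int_O\mathbb E_{\mathbf y}\big(\tau\wedge(t-1)\big)\,d\mathbf y\longrightarrow\infty,$$
so Lemma 4.1 applies to $\mathcal K$.

Finally, fix $R'$. If some particle lies in $B_{R'}$, then with probability bounded below all particles copy it and mutate into $\mathcal K$. Thus $\mathbb P(\xi_k\in\mathcal A_{R'})\le C\,\mathbb P(\xi_{k+1}\in\mathcal K)$, and the population escapes. ∎

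## References

[1] P. Baras and J.A. Goldstein, The heat equation with a singular potential, *Trans. Amer. Math. Soc.*, 284:121–139, 1984.

[2] M. Caffarel, P. Del Moral and L. de Montella, On the mathematical foundations of Diffusion Monte Carlo, arXiv:2402.04642, 2024.

[3] N. Chopin, S.S. Singh, T. Soto and M. Vihola, On resampling schemes for particle filters with weakly informative observations, arXiv:2203.10037, 2022.

[4] B. Cloez and J. Corujo, Uniform in time propagation of chaos for a Moran model, arXiv:2107.10794, 2021.

[5] P. Del Moral, M. Gerber and A. Jasra, A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models, arXiv:2612.36283, 2026.

[6] P. Del Moral, M.A. Kouritzin and L. Miclo, On a class of discrete generation interacting particle systems, *Electron. J. Probab.*, 6, paper 16, 1–26, 2001.

[7] J. Lamperti, Criteria for stochastic processes II: passage-time moments, *J. Math. Anal. Appl.*, 7:127–145, 1963.

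[8] S.P. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.

[9] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, 1978.

[10] M. Rousset, On the control of an interacting particle estimation of Schrödinger ground states, *SIAM J. Math. Anal.*, 38:824–844, 2006.

[11] G. Sella and A.E. Hirsh, The application of statistical physics to evolutionary biology, *Proc. Natl. Acad. Sci. USA*, 102:9541–9546, 2005.
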